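# A Least Squares Proof of the Uniform Rate for Subset-based Kernel Principal Component Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the uniform convergence rate for the regression estimator that Ke, Li and Yao construct by subset-based kernel principal component analysis (KPCA). With probability tending to one, this estimator is exactly the least squares fit on the kernel feature space. One variance bound then yields the rate, with no perturbation theory, covering argument or exponential inequality. Distinct eigenvalues, Lipschitz continuity and the restriction on the volume of the subset are not needed. The original statement does require one correction. If the response has a moment of order $2+\delta$ and the mixing coefficients are $O(t^{-\kappa})$, we prove the stated rate whenever $\kappa\delta\geqslant 2+\delta$, and remove its logarithm when the inequality is strict. For all remaining values of $(\kappa,\delta)$ we show by example that the statement is false, and we determine the correct exponent.

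**Keywords:** Kernel Gram matrix, KPCA, least squares, mean regression function, strong mixing, uniform convergence.

## 1 Introduction

Consider a real response $Y$, a covariate vector $\mathbf X\in\mathcal R^p$, and a measurable set $\mathcal G$ that $\mathbf X$ visits with positive probability. The function to be estimated is
$$h(\mathbf x)=\mathsf E(Y\mid \mathbf X=\mathbf x),\qquad \mathbf x\in\mathcal G.$$
Ke, Li and Yao (2015), hereafter KLY, regress $Y$ on the kernel principal components computed from the $m$ observations that fall in $\mathcal G$. Their main result, Theorem 1, concerns strongly mixing data and a finite-dimensional kernel whose feature space contains $h$. It states that the resulting estimator $\widetilde h$ satisfies
$$\sup_{\mathbf x\in\mathcal G}\big|\widetilde h(\mathbf x)-h(\mathbf x)\big|=O_P(\xi_m),\qquad \xi_m=\sqrt{(\log m)/m}.\tag{1.1}$$
Their proof, the only one known to us, first establishes the consistency of every estimated eigenvalue and eigenfunction. This takes a covering argument, an exponential inequality for mixing sequences, Ostrowski's theorem, an eigenvector perturbation bound and an expansion of the Nyström extension.

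In this paper we bypass the individual eigenfunctions. The estimator uses all the components with a nonzero eigenvalue, and their span carries no sampling error, since it is the feature space itself. Thus $\widetilde h$ is a least squares estimator in a correctly specified linear model of fixed dimension, and Chebyshev's inequality suffices to analyse it.

The ingredients are classical. That regression on all principal components reproduces least squares is a textbook fact; see Section 3.5.1 of Hastie *et al.* (2009). Our treatment of the least squares error is the usual one for series estimators, as in Newey (1997) and Chen and Christensen (2015), who work with independent data and martingale difference errors, respectively. The closest result on kernel principal component regression that we know is due to Dicker *et al.* (2016). They obtain the parametric $L_2$ rate for finite-rank kernels and independent data from concentration inequalities for operators. Our contribution is to apply the least squares reduction to (1.1), and to find exactly when (1.1) holds.

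The second point matters because KLY assume $\mathsf E|Y|^{2+\delta}<\infty$ for some $\delta>0$ without linking $\delta$ to the mixing coefficients $\alpha_t$. If the customary link $\sum_t\alpha_t^{\delta/(2+\delta)}<\infty$ is understood, our proof gives their theorem with the better rate $m^{-1/2}$. Read literally, their statement fails for small $\delta$, so it cannot be proved in that form. We prove it for every pair of moment and mixing exponents for which it is true.

Section 2 defines the estimator and identifies it with least squares. Section 3 gives the convergence rate and its range of validity. Section 4 treats some variants of the estimator, and Section 5 concludes. The appendix contains the proofs, which use no result of KLY.

## 2 Methodology

The data $(Y_i,\mathbf X_i)$, $1\leqslant i\leqslant n$, come from a strictly stationary process, and each pair is distributed as $(Y,\mathbf X)$. Section 2.1 recalls the construction of KLY, and Section 2.2 puts it in closed form. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|W\|_s=(\mathsf E|W|^s)^{1/s}$.

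### 2.1 The subset-based KPCA estimator

Let $K$ be a Mercer kernel on $\mathcal G\times\mathcal G$ of finite dimension $d$. Collect its positive eigenvalues in $\boldsymbol\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and its orthonormal eigenfunctions in $\boldsymbol\varphi=(\varphi_1,\dots,\varphi_d)^{\mathrm T}$, and set $\boldsymbol\varphi=\mathbf 0$ outside $\mathcal G$. Then
$$K(\mathbf u,\mathbf v)=\boldsymbol\varphi(\mathbf u)^{\mathrm T}\boldsymbol\Lambda\boldsymbol\varphi(\mathbf v)\quad(\mathbf u,\mathbf v\in\mathcal G),\qquad \mathsf E\big[\boldsymbol\varphi(\mathbf X)\boldsymbol\varphi(\mathbf X)^{\mathrm T}\big]=\mathbf I_d.\tag{2.1}$$
The feature space $\mathcal M(K)$ is the span of $\varphi_1,\dots,\varphi_d$.

Denote by $(Y_i^{\mathcal G},\mathbf X_i^{\mathcal G})$, $1\leqslant i\leqslant m$, the observations whose covariate lies in $\mathcal G$. Let the Gram matrix $\mathbf K_{\mathcal G}=[K(\mathbf X_i^{\mathcal G},\mathbf X_j^{\mathcal G})]_{i,j\leqslant m}$ have eigenvalues $\widehat\lambda_1\geqslant\dots\geqslant\widehat\lambda_m$ and orthonormal eigenvectors $\mathbf v_k=(v_{k1},\dots,v_{km})^{\mathrm T}$. The estimator of KLY is given by
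$$\widetilde\varphi_k(\mathbf x)=\frac{\sqrt m}{\widehat\lambda_k}\sum_{i=1}^mK(\mathbf x,\mathbf X_i^{\mathcal G})v_{ki},\qquad \widetilde\beta_k=\frac1m\sum_{i=1}^mY_i^{\mathcal G}\widetilde\varphi_k(\mathbf X_i^{\mathcal G}),\qquad \widetilde h=\sum_{k=1}^d\widetilde\beta_k\widetilde\varphi_k.\tag{2.2}$$
If $m<d$ or $\widehat\lambda_d=0$, it may be defined arbitrarily.

### 2.2 Reduction to least squares

Let $\boldsymbol\Phi$ be the $m\times d$ matrix with rows $\boldsymbol\varphi(\mathbf X_i^{\mathcal G})^{\mathrm T}$, and let $\mathbf y=(Y_1^{\mathcal G},\dots,Y_m^{\mathcal G})^{\mathrm T}$. The following identity is purely algebraic.

**PROPOSITION 1.** *If $\boldsymbol\Phi$ has rank $d$, then so has $\mathbf K_{\mathcal G}$, and for any choice of its eigenvectors,*
$$\widetilde h(\mathbf x)=\boldsymbol\varphi(\mathbf x)^{\mathrm T}(\boldsymbol\Phi^{\mathrm T}\boldsymbol\Phi)^{-1}\boldsymbol\Phi^{\mathrm T}\mathbf y,\qquad\mathbf x\in\mathcal G.\tag{2.3}$$

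The eigenvalues do not appear in (2.3), which is why no condition on their spacing will be needed.

## 3 Large sample theory

We now turn to the rate of convergence, beginning with the assumptions. The mixing coefficient $\alpha_t$ is the supremum of $|\mathsf P(A\cap A')-\mathsf P(A)\mathsf P(A')|$ over all $k$, all events $A$ determined by the observations up to time $k$, and all events $A'$ determined by those from time $k+t$ on.

**ASSUMPTION 1.** The strictly stationary sequence $\{(Y_i,\mathbf X_i)\}$ has $\alpha_t=O(t^{-\kappa})$ for some $\kappa>1$.

**ASSUMPTION 2.** There is a constant $B$ with $\sup_{\mathbf x\in\mathcal G}\|\boldsymbol\varphi(\mathbf x)\|\leqslant B$.

**ASSUMPTION 3.** $h\in\mathcal M(K)$, and $\mathsf E|Y|^{2+\delta}<\infty$ for some $\delta>0$.

The set $\mathcal G$, and with it $\boldsymbol\varphi$ and $\boldsymbol\Lambda$, may vary deterministically with $n$, provided that $d$ and $B$ stay fixed. This covers the expanding sets allowed by KLY.

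All three assumptions are contained in the hypotheses of their Theorem 1. That theorem also requires distinct eigenvalues, Lipschitz continuity of the $\varphi_k$ and of $K(\cdot,\mathbf x)$, and $\kappa>2\delta_*+p+3/2$, where $m^{\delta_*}$ is the order of the volume of $\mathcal G$. KLY further take the $\varphi_k$ to have mean zero. We use none of these conditions.

Put $\varepsilon_i=Y_i-\mathsf E(Y_i\mid\mathbf X_i)$ and
$$\mathbf U_n=\frac1n\sum_{i=1}^n\varepsilon_i\boldsymbol\varphi(\mathbf X_i),\qquad D_n=\sup_{\mathbf x\in\mathcal G}\big|\widetilde h(\mathbf x)-h(\mathbf x)\big|.$$
The uniform error $D_n$ has exactly the order of the sample mean $\mathbf U_n$.

**PROPOSITION 2.** *Under Assumptions 1–3, with probability tending to one, $m\geqslant nd/(2B^2)$ and*
$$\tfrac23\|\mathbf U_n\|\leqslant D_n\leqslant 2B\|\mathbf U_n\|.\tag{3.1}$$

Bounding the variance of $\mathbf U_n$ gives the main result.

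**THEOREM 1.** *Let Assumptions 1–3 hold. If $\kappa\delta\geqslant2+\delta$, then*
$$\sup_{\mathbf x\in\mathcal G}\big|\widetilde h(\mathbf x)-h(\mathbf x)\big|=O_P(\xi_m).$$
*If $\kappa\delta>2+\delta$, then $\xi_m$ can be replaced by $m^{-1/2}$.*

For independent or geometrically mixing data, $\kappa$ can be taken arbitrarily large, so every $\delta>0$ is covered. Under the mixing condition of KLY, the strict inequality is automatic once $\delta\geqslant4/(2p+1)$. The next theorem settles the remaining range. It is not used in the proof of Theorem 1.

**THEOREM 2.** *Let $\kappa>1$ and $\delta>0$ satisfy $\kappa\delta<2+\delta$, so that*
$$\gamma=\frac{\kappa(1+\delta)}{(\kappa+1)(2+\delta)}<\frac12.$$

*(i) Under Assumptions 1–3, $D_n=O_P\big(\{(\log m)/m\}^{\gamma}\big)$.*

*(ii) Let $\kappa>p+3/2$ and $\gamma'>\gamma$. There exist a process, a fixed bounded set $\mathcal G$ and a kernel that satisfy every hypothesis of Theorem 1 of KLY with these $p,\kappa,\delta$, and for which $m^{\gamma'}D_n\to\infty$ in probability. In particular, (1.1) fails when $\gamma'$ is chosen below $1/2$.*

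For instance, $p=1$, $\kappa=3$ and $\delta=1/2$ are admissible in KLY, yet the best exponent is $\gamma=0.45$. The step of their proof that breaks down is the assertion, made without argument, that $m^{-1}\sum_iY_i^{\mathcal G}\varphi_k(\mathbf X_i^{\mathcal G})$ converges at the rate $m^{-1/2}$. By (3.1), our reduction loses nothing: for any particular process satisfying Assumptions 1–3, (1.1) holds if and only if $\|\mathbf U_n\|=O_P(\xi_n)$.

For partial sums, this trade-off between moments and mixing is well known; see Davydov (1973) and Bradley (1985). The exponent $\gamma$ corresponds to the sharp Marcinkiewicz–Zygmund law of Rio (1995). Our example is a discrete-time variant of the infinite source model of network traffic (e.g., Mikosch *et al.*, 2002).

## 4 Extensions to related estimators

KLY also consider estimating $d$, centring the responses, and estimating conditional distribution functions. Identity (2.3) handles all three.

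Their estimator $\widehat d$ minimizes $\widehat\lambda_{k+1}/\widehat\lambda_k$ over $1\leqslant k\leqslant\lfloor c_0m\rfloor$ for a fixed $c_0\in(0,1)$; we read $0/0$ as $1$. When $\mathbf K_{\mathcal G}$ has rank $d$, this ratio vanishes only at $k=d$. The proof of Proposition 2 therefore gives $\mathsf P(\widehat d=d)\to1$, and the results above remain true with $\widehat d$ in place of $d$.

For the other two variants, let $\widetilde h_c$ denote $c$ plus the estimator (2.2) computed from the responses $Y_i-c$.

**PROPOSITION 3.** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $\mathsf E|Y|^{2+\delta}<\infty$ and $h-c\in\mathcal M(K)$, where $c=\mathsf E(Y\mid\mathbf X\in\mathcal G)$. Let $\widetilde c=m^{-1}\sum_iY_i^{\mathcal G}$. Then both assertions of Theorem 1 hold for $\widetilde h_{\widetilde c}$.*

*(ii) Fix $y$ and suppose that $F_{Y|\mathbf X}(y\mid\cdot)-c\in\mathcal M(K)$, where $c=\mathsf P(Y\leqslant y,\mathbf X\in\mathcal G)$. Let $\widetilde c$ be the corresponding relative frequency in the full sample. Then $\widetilde h_{\widetilde c}$, computed from the responses $I(Y_i\leqslant y)$, estimates $F_{Y|\mathbf X}(y\mid\cdot)$ uniformly on $\mathcal G$ with error $O_P(m^{-1/2})$.*

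Part (ii) is Theorem 2 of KLY without the logarithm. It needs no correction, because the responses are bounded.

## 5 Conclusion

For a finite-dimensional kernel, subset-based KPCA regression is least squares on the feature space, and its uniform error has the order of a single $d$-dimensional sample mean. This proves the rate of KLY from a second moment calculation, with fewer conditions on the kernel and the subset. It also shows that the rate is guaranteed exactly when $\kappa\delta\geqslant2+\delta$. The argument does not address the consistency of individual eigenfunctions, which the regression problem does not require.

## Appendix: Proofs

The first four proofs make up the complete proof of Theorem 1.

**Proof of Proposition 1.** By (2.1), $\mathbf K_{\mathcal G}=\boldsymbol\Phi\boldsymbol\Lambda\boldsymbol\Phi^{\mathrm T}$. Since $\boldsymbol\Lambda\boldsymbol\Phi^{\mathrm T}$ maps onto $\mathcal R^d$, the matrices $\mathbf K_{\mathcal G}$ and $\boldsymbol\Phi$ have the same column space. Hence $\mathbf K_{\mathcal G}$ has rank $d$, and $\mathbf v_1,\dots,\mathbf v_d$ form an orthonormal basis of that space.

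The equation $\mathbf K_{\mathcal G}\mathbf v_k=\widehat\lambda_k\mathbf v_k$ says that $\widetilde\varphi_k(\mathbf X_i^{\mathcal G})=\sqrt m\,v_{ki}$. So the vector of fitted values $\widetilde h(\mathbf X_i^{\mathcal G})$ is $\sum_{k\leqslant d}\mathbf v_k\mathbf v_k^{\mathrm T}\mathbf y$, the orthogonal projection of $\mathbf y$ on the column space of $\boldsymbol\Phi$.

By (2.1) and (2.2), $\widetilde h=\boldsymbol\varphi^{\mathrm T}\mathbf b$ for some $\mathbf b\in\mathcal R^d$. The projection is therefore $\boldsymbol\Phi\mathbf b$, so $\boldsymbol\Phi^{\mathrm T}(\mathbf y-\boldsymbol\Phi\mathbf b)=\mathbf 0$. This is (2.3). ■

The only probabilistic tool is the following consequence of the covariance inequality of Davydov (1968). For completeness we include a proof, which follows the method of Rio (1993).

**LEMMA 1.** *Let $W_i=w(Y_i,\mathbf X_i)$ be real, with $\|W_1\|_s<\infty$ for some $2<s<\infty$. Then*
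$$\mathrm{Var}\Big(\frac1n\sum_{i=1}^nW_i\Big)\leqslant\frac{8s}{s-2}\cdot\frac{\|W_1\|_s^2}{n}\Big(1+\sum_{t=1}^{n-1}\alpha_t^{1-2/s}\Big).$$

**Proof.** We may assume that $\|W_1\|_s=1$. The identity $W=\int\{I(W>u)-I(u<0)\}\,du$ and Fubini's theorem give
$$\mathrm{Cov}(W_i,W_{i+t})=\iint\mathrm{Cov}\{I(W_i>u),I(W_{i+t}>v)\}\,du\,dv.$$
The integrand is at most $\alpha_t$ in absolute value. By Markov's inequality it is also at most $|u|^{-s}$ and at most $|v|^{-s}$; for a negative level, pass to the complementary event. With $z=\max(|u|,|v|)$, we obtain
$$|\mathrm{Cov}(W_i,W_{i+t})|\leqslant\int_0^\infty8z\min(\alpha_t,z^{-s})\,dz=\frac{4s}{s-2}\,\alpha_t^{1-2/s}.$$
Now sum over all pairs of indices, using $\mathrm{Var}(W_i)\leqslant1$. ■

**Proof of Proposition 2.** Let
$$\mathbf S_n=\frac1n\boldsymbol\Phi^{\mathrm T}\boldsymbol\Phi=\frac1n\sum_{i=1}^n\boldsymbol\varphi(\mathbf X_i)\boldsymbol\varphi(\mathbf X_i)^{\mathrm T}.$$
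Its mean is $\mathbf I_d$. Its entries are averages of variables bounded by $B^2$, so their variances tend to zero by Lemma 1 with $s=4$. Hence the event $\Omega_n=\{\|\mathbf S_n-\mathbf I_d\|\leqslant1/2\}$ has probability tending to one.

On $\Omega_n$ we have $d/2\leqslant\mathrm{tr}\,\mathbf S_n\leqslant B^2m/n$, and $\boldsymbol\Phi$ has rank $d$. Write $h=\boldsymbol\varphi^{\mathrm T}\boldsymbol\beta$ on $\mathcal G$. Then $\boldsymbol\Phi^{\mathrm T}(\mathbf y-\boldsymbol\Phi\boldsymbol\beta)=n\mathbf U_n$, and (2.3) becomes
$$\widetilde h(\mathbf x)-h(\mathbf x)=\boldsymbol\varphi(\mathbf x)^{\mathrm T}\mathbf S_n^{-1}\mathbf U_n.$$
Since $\|\mathbf S_n^{-1}\|\leqslant2$, the upper bound in (3.1) follows. For the lower bound, integrate the square of this identity over $\mathcal G$ against the law of $\mathbf X$. By (2.1), this gives $D_n\geqslant\|\mathbf S_n^{-1}\mathbf U_n\|\geqslant\frac23\|\mathbf U_n\|$. ■

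**Proof of Theorem 1.** Let $r=2+\delta$. Each variable $\varepsilon_i\varphi_k(\mathbf X_i)$ has mean zero, and its $L_r$ norm is at most $2B\|Y\|_r$ by the conditional Jensen inequality. Lemma 1 with $s=r$ gives
$$\mathsf E\|\mathbf U_n\|^2=O\Big(\frac1n\sum_{t=1}^nt^{-\kappa\delta/(2+\delta)}\Big)=\begin{cases}O(1/n),&\kappa\delta>2+\delta,\\ O(\xi_n^2),&\kappa\delta=2+\delta.\end{cases}$$
By Chebyshev's inequality and (3.1), $D_n$ is $O_P(n^{-1/2})$ in the first case and $O_P(\xi_n)$ in the second. With probability tending to one, $3\leqslant m\leqslant n$, and then $n^{-1/2}\leqslant m^{-1/2}\leqslant\xi_m$ and $\xi_n\leqslant\xi_m$. ■

We next treat the range in which (1.1) can fail, still writing $r=2+\delta$.

**Proof of Theorem 2(i).** Let $s=2\kappa/(\kappa-1)$. Then $s>r$ and $\alpha_t^{1-2/s}=O(1/t)$. Split $W_i=\varepsilon_i\varphi_k(\mathbf X_i)$ into $W_i'=W_iI(|W_i|\leqslant T)$ and $W_i''=W_i-W_i'$. Since $\|W_i\|_r$ is bounded, $\|W_i'\|_s=O(T^{1-r/s})$ and $\mathsf E|W_i''|=O(T^{1-r})$.

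As $\mathsf EW_i=0$, we may centre both parts. Applying Lemma 1 to the first gives
$$\mathsf E\Big|\frac1n\sum_{i=1}^nW_i\Big|=O\big(T^{1-r/s}\xi_n+T^{1-r}\big).$$
Choose $T$ so that $T^{r(1-1/s)}=1/\xi_n$. Because $1-1/s=(\kappa+1)/(2\kappa)$, both terms equal $\xi_n^{2\gamma}$. Markov's inequality and Proposition 2 finish the proof as before. ■

**Proof of Theorem 2(ii).** Since $\gamma=1-(1+\kappa/r)/(\kappa+1)$, we can choose
$$0<a<\kappa/r,\qquad 0<b<1/(\kappa+1),\qquad\text{with}\quad 1-b(1+a)<\gamma'.$$
Let $\mathcal G=([-2,-1]\cup[1,2])\times[0,1]^{p-1}$ and $K(\mathbf u,\mathbf v)=u_1v_1$. Take three independent i.i.d. sequences indexed by the integers:

- $\mathbf X_j$ is uniform on $\mathcal G$, with first coordinate $V_j$;
- $N_j$ is standard normal;
- $L_j$ satisfies $\mathsf P(L_j>u)=u^{-\kappa-1}$ for $u\geqslant1$.

Define
$$Z_i=\sum_{j\leqslant i}N_jL_j^a\,I(L_j>i-j),\qquad Y_i=V_iZ_i.\tag{A.1}$$
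By the Borel–Cantelli lemma, each sum has finitely many nonzero terms almost surely. The process $\{(Y_i,\mathbf X_i)\}$ is strictly stationary. We have $m=n$, $\delta_*=0$, $d=1$, $\lambda_1=7/3$ and $\varphi_1(\mathbf x)=\sqrt{3/7}\,x_1$. The kernel and $\varphi_1$ are bounded and Lipschitz, and $\varphi_1$ has mean zero.

*Mixing.* For $i\geqslant t\geqslant1$, delete the terms with $j\leqslant0$ from (A.1). The modified observations from time $t$ on are independent of the original ones up to time $0$. They all agree with the unmodified observations unless $L_j>t-j$ for some $j\leqslant0$. Hence
$$\alpha_t\leqslant2\sum_{u\geqslant t}u^{-\kappa-1}=O(t^{-\kappa}).$$

*Moments.* Given the $L_j$, the variable $Z_0$ is centred normal with variance $Q=\sum_{u\geqslant0}Q_u$, where the $Q_u=L_{-u}^{2a}I(L_{-u}>u)$ are independent. Let $q=r/2$. Since $\delta<2/(\kappa-1)<2$, we have $1<q<2$. Each $Q_u$ is either zero or at least one, and $ar<\kappa$, so
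$$\mathsf EQ\leqslant\sum_u\mathsf EQ_u^q=\mathsf E\big[L_0^{ar}\lceil L_0\rceil\big]<\infty.$$
Subadditivity of $x\mapsto x^{q-1}$ gives
$$Q^q=\sum_uQ_uQ^{q-1}\leqslant\sum_uQ_u^q+\sum_uQ_u(Q-Q_u)^{q-1}.$$
By independence and Jensen's inequality, $\mathsf EQ^q\leqslant\sum_u\mathsf EQ_u^q+(\mathsf EQ)^q<\infty$. Thus $\mathsf E|Y_0|^r<\infty$. As $Z_0$ is centred and independent of $\mathbf X_0$, we have $h=0\in\mathcal M(K)$. All the hypotheses of KLY are now verified.

*Estimation error.* By Proposition 1, $\widetilde h(\mathbf x)=\theta_nx_1$, where
$$\theta_n=\sum_{i=1}^nw_iZ_i,\qquad w_i=\frac{V_i^2}{\sum_{l=1}^nV_l^2}\geqslant\frac1{4n}.$$
Given all the $\mathbf X_j$ and $L_j$, the variable $\theta_n$ is a finite linear combination of the $N_j$. It is therefore centred normal, and its standard deviation is at least as large as any one coefficient.

With probability $1-(1-n^{-b(\kappa+1)})^{\lfloor n/2\rfloor}\to1$, some $j$ with $1\leqslant j\leqslant n/2$ has $L_j>n^b$. For large $n$, the corresponding $N_j$ enters at least $n^b$ of $Z_1,\dots,Z_n$, each time with a factor of at least $n^{ab}$. Its coefficient in $\theta_n$ is then at least $n^{b(1+a)-1}/4$. A standard normal variable lies in $[-x,x]$ with probability at most $x$. So for every $M>0$,
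$$\mathsf P\big(|\theta_n|\leqslant Mn^{-\gamma'}\big)\leqslant o(1)+4Mn^{1-b(1+a)-\gamma'}\longrightarrow0.$$
Since $D_n=2|\theta_n|$, the claim follows.

Centring the responses does not change this conclusion. It replaces the numerator of $w_i$ by $V_i(V_i-\bar V)$, where $\bar V$ is the sample mean of the $V_i$. This numerator is at least $1/2$ on the event $|\bar V|\leqslant1/2$, whose probability tends to one. ■

**Proof of Proposition 3.** On $\Omega_n$, identity (2.3) gives
$$\big|\widetilde h_{\widetilde c}(\mathbf x)-\widetilde h_c(\mathbf x)\big|=|\widetilde c-c|\,\Big|1-\boldsymbol\varphi(\mathbf x)^{\mathrm T}\mathbf S_n^{-1}\frac1n\sum_{i=1}^n\boldsymbol\varphi(\mathbf X_i)\Big|\leqslant(1+2B^2)|\widetilde c-c|.$$
The constant $c$ stays bounded even if $\mathcal G$ varies, because (2.1) implies $\mathsf P(\mathbf X\in\mathcal G)\geqslant d/B^2$. The proof of Theorem 1, applied to the responses minus $c$, therefore bounds the error of $\widetilde h_c$. It remains to bound $\widetilde c-c$.

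In (i), $\widetilde c-c$ equals $n/m=O_P(1)$ times the average of the centred variables $(Y_i-c)I(\mathbf X_i\in\mathcal G)$. In (ii), it is itself an average of centred indicators. In both cases, Lemma 1 with $s=2+\delta$ gives the same rate as for $\mathbf U_n$. In (ii) the responses are bounded, so we may take $\delta>2/(\kappa-1)$, which yields the rate $m^{-1/2}$. ■

## References

Bradley, R. C. (1985). On the central limit question under absolute regularity. *The Annals of Probability*, **13**, 1314–1325.

Chen, X., and Christensen, T. M. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. *Journal of Econometrics*, **188**, 447–465.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, **13**, 691–696.

Davydov, Yu. A. (1973). Mixing conditions for Markov chains. *Theory of Probability and Its Applications*, **18**, 312–328.

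Dicker, L. H., Foster, D. P., and Hsu, D. (2016). Kernel ridge vs. principal component regression: minimax bounds and adaptability of regularization operators. arXiv:1605.08839.

Hastie, T., Tibshirani, R., and Friedman, J. (2009). *The Elements of Statistical Learning* (2nd Edition). Springer, New York.

Ke, Y., Li, D., and Yao, Q. (2015). Nonlinear regression estimation using subset-based kernel principal components. Manuscript dated 24 October 2015. A later version appeared in *Statistica Sinica*, **28** (2018), 2771–2794. All statements about KLY above refer to the 2015 manuscript.

Mikosch, T., Resnick, S., Rootzén, H., and Stegeman, A. (2002). Is network traffic approximated by stable Lévy motion or fractional Brownian motion? *The Annals of Applied Probability*, **12**, 23–68.

Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *Journal of Econometrics*, **79**, 147–168.

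Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **29**, 587–597.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *The Annals of Probability*, **23**, 918–937.
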